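# DCOPs and Bandits in a Changing World: Optimal Regret with Optimal Communication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a MAB–DCOP, agents learn unknown local utility functions while coordinating to maximise their sum. HEIST, the algorithm introduced with this model, passes messages over every link at every time step. Its authors asked whether communication could instead be matched automatically to the dynamism of the environment, without losing optimality. We show that it can, and determine how much is needed. Suppose the $m$ functions of an acyclic factor graph undergo an unknown total of $S$ changes in $T$ steps. Up to logarithmic factors, and for tables of bounded size, our algorithm STAKEOUT has regret $R^*=\sqrt{m(m+S)T}$ and sends $1+S$ bits per link over the whole horizon. On graphs of bounded degree, a self-calibrating variant reduces the average to $1+\min\{S,ST/R^*\}$ bits. We prove that both quantities are optimal on every such graph, and find the optimal regret for smaller communication budgets too.

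**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent Systems

**General Terms:** Algorithms, Theory

**Keywords:** Coordination, Communication, Non-Stationary Bandits

## 1. INTRODUCTION

Sensor networks and robot teams often have to discover how their actions interact after deployment. Stranders et al. [19] captured this with the MAB–DCOP, a distributed constraint optimisation problem in which every local utility function is a multi-armed bandit. Their algorithm, HEIST, selects each joint action by message passing. Its traffic therefore grows linearly with time, even when nothing remains to be learnt. They closed by proposing that communication should follow the amount of change in the environment, with optimality preserved.

Three obstacles stand in the way. First, exploration can never stop, because a discarded action may improve unobserved. It must also be coordinated, so the agents need a joint exploration plan that they can execute in silence. Second, the natural ways of computing such a plan either collect all utility tables in one place or solve one DCOP per table entry. Both put a load on a link that grows with the size of the team. Third, the right amount of exploration depends on the unknown rate of change. Restarting after every detected change is too costly, since in a large team something is nearly always changing.

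We overcome these obstacles with STAKEOUT.¹ Our contributions are as follows:

- We give a protocol that computes an exploration plan for the exponentially many joint actions of an acyclic factor graph. Its cost per link is only polylogarithmic in the size of the team, and executing the plan needs no messages.
- We use it to obtain regret $\tilde O(\sqrt{m(m+S)T})$ with $\tilde O(1+S)$ bits per link, without knowledge of the number $S$ of changes. To our knowledge, the communication bound is new even for $S=0$.
- We determine the trade off between regret and communication, up to logarithmic factors, on every connected acyclic factor graph of bounded degree and table size. One algorithm attains the optimal regret with the least possible communication for all $S$ at once.

Section 2 reviews related work and Section 3 defines the problem. Section 4 presents STAKEOUT and the main results, Section 5 compares them with existing guarantees, and Section 6 concludes. The proofs are in the Appendix.

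¹ The bandits keep watch in silence until something moves.

## 2. PRELIMINARIES

### 2.1 MAB–DCOPs

HEIST maximises an upper confidence bound using the generalised distributive law [3]. Later work gave stronger guarantees through optimism [6], Thompson sampling [14] and instance-specific exploration [20]. These algorithms assume a fixed environment and do not aim to limit communication.

A MAB–DCOP is also a combinatorial semi-bandit [16]. In that setting, the number of calls to a solver can be made doubly logarithmic in $T$, although it still grows with the number of arms [15]. A separate literature studies communication between agents that choose from a common set of arms, in fixed [21] and changing [17] environments. There, one agent's reward does not depend on another's action.

### 2.2 Non-Stationary Bandits

Auer et al. [5] attained optimal regret without knowing the number of changes. Changing semi-bandits are treated by Zhou et al. [24] and Chen et al. [9], and the MASTER reduction of Wei and Luo [22] covers general optimistic algorithms. These algorithms are centralised, and their bounds charge a change in one function as a change of the whole environment. Logarithmic regret in fixed environments is incompatible with optimal tracking [12], so optimality here means minimax optimality.

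We borrow several ideas. Conditions (1) and (2) below are of the kind used in [1, 2, 9], and the induction over doubling phases follows [2, 18]. Randomly scheduled learners of many durations appear in [5, 22]. Zhang [23] raises a learning rate when auxiliary learners find local improvements. Our planner combines shallow tree decompositions [7], one experts algorithm per state [10], and rewards for poorly covered states [13].

### 2.3 Tools

We use three published results.

FACT 1 (Hedge; [8], Theorem 2.2). *For $A$ options, $N$ iterations and gains in $[0,W]$, there is a deterministic rule for choosing a distribution over the options from earlier gains. On every gain sequence, its total expected gain is at least that of the best option minus $W\sqrt{N\ln A}$.*

FACT 2 (Freedman [11]). *Let $M$ be a sum of martingale differences bounded by 1 in absolute value, with total conditional variance $\Sigma$. Then $\Pr(|M|>\sqrt{2uL}+L \text{ and } \Sigma\le u)\le 2e^{-L}$ for all $u,L>0$.*

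FACT 3 ([4], proof of Theorem 5.1). *For every $n$, there is a prior on two-armed Bernoulli bandits under which every policy has expected regret $\Omega(\sqrt n)$ over $n$ pulls.*

## 3. DYNAMIC MAB–DCOPS

As in [19], the factor graph is acyclic, and we take it to be connected. It has $m$ functions, each with a non-empty scope. Every variable has at least two values. An *arm* is a function together with an assignment to its scope, and each function has at most $K$ arms. A joint action $X$ selects one arm of each function. We write $a\in X$ for these arms, and $y(X)=\sum_{a\in X}y_a$ for any vector $y$ indexed by arms.

DEFINITION 1. *In a dynamic MAB–DCOP with horizon $T\ge2$, each step $t$ has a reward vector $Y_t$ with entries in $[0,1]$ and mean $\mu_t$. The vectors are independent across steps, and their distributions are fixed in advance. Each function observes the reward of its selected arm. A* change *is a pair $(j,t)$ such that $\mu_t$ and $\mu_{t-1}$ differ on some arm of function $j$. With $F_t=\max_X\mu_t(X)$, the regret is*
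$$\mathbb E\sum_{t=1}^T\big(F_t-\mu_t(X_t)\big).$$

We write $S\le m(T-1)$ for the number of changes. The case $S=0$ is the original MAB–DCOP.

The nodes of the factor graph know the graph and $T$, and share a random string. Between steps, they may exchange as many messages as they wish along its links. We count the bits sent. A variable's value may depend only on the shared string and the sequence of bits it has received, each labelled with its link and step.

The notation $\tilde O$ hides a fixed power of $\log(KmT)$. We define
$$R^*=\sqrt{m(m+S)T},\qquad B^*=1+\min\{S,\;ST/R^*\}.$$
Note that $S\le R^*$.

EXAMPLE 1. *Consider a chain of binary variables whose functions reward agreement. One function also prefers a particular value, which is redrawn $S$ times. Following this preference takes about $S$ bits on every link. Ignoring it takes none, and costs at most $T$ regret. Silence is therefore affordable when $R^*\ge T$.*

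## 4. THE STAKEOUT ALGORITHM

STAKEOUT has three layers. A *planner* turns estimated utilities into a distribution over joint actions. A *tracker* plays that distribution and decides when to plan again. Finally, *audits* decide how much the tracker should explore.

### 4.1 Planning

Given estimates $v$, let $V=\max_Xv(X)$ and $\Delta(X)=V-v(X)$. A plan should lose little estimated utility, while still sampling the arms of every promising joint action often.

LEMMA 1. *There is $\kappa=\tilde O(1)$ with the following property. Let $\gamma\ge1/T$, and let each function hold estimates $v_a\in[0,1]$ for its arms that are multiples of $1/T$. A protocol* PLAN$(v,\gamma)$*, using $\tilde O(K^3)$ bits per link, sets up a distribution $\pi$ over joint actions whose arm probabilities $q_a$ satisfy*
$$\mathbb E_\pi\Delta(X)\le\kappa m\gamma,\tag{1}$$
$$\sum_{a\in X}\frac1{q_a}\le\kappa K\Big(m+\frac{\Delta(X)}\gamma\Big)\quad\text{for all }X.\tag{2}$$
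*Afterwards, every node knows $V$, each function knows $q$ on its arms, and independent samples from $\pi$ can be played without messages.*

EXAMPLE 2. *Consider a binary chain whose functions penalise the pattern $(1,0)$. Its optimal actions have the form $0\dots01\dots1$, so each contains at most one arm $(0,1)$. Covering these arms with optimal actions found by max-sum takes $m$ runs. In contrast, a random switching point can be drawn by recursive bisection, and each variable needs only the $O(\log m)$ draws that concern it. The planner finds such a recursive description for arbitrary tables.*

### 4.2 Tracking

A tracker controls a subsequence of the steps, called its *turns*. For an interval $J$ of turns, define
$$\nu_a(J)=\sum_{s\in J}q_{s,a},\qquad \rho_a(J)=\sqrt{\frac{\lambda}{1+\nu_a(J)}},$$
where $\lambda$ is a large constant times $\log(KmT)$. Let $\hat\mu_a(J)$ be the total reward collected from $a$ during $J$, divided by $\nu_a(J)$, capped at 1, and rounded down to a multiple of $1/T$. Set $\hat\mu_a(\emptyset)=0$.

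Each function keeps a *record* of the turns since it last *reset*. The record is *inconsistent* if, for one of the function's arms $a$, it contains intervals $J,J'$ with
$$|\hat\mu_a(J)-\hat\mu_a(J')|>\rho_a(J)+\rho_a(J').$$

**Algorithm 1** TRACKER(γ)

```
1: empty all records; k := 0
2: loop                                            ▷ one phase
3:    each function sets v_a := μ̂_a(its record)
4:    run PLAN(v, γ) to obtain π and V
5:    for the next 2^k turns, or until a flag is raised, do
6:       play a fresh sample from π; add the turn to all records
7:       each function whose record is inconsistent
            empties it and raises a flag           ▷ a reset
8:    if a flag was raised then k := 0 else k := k + 1
```

When flags are raised, one signal is flooded through the graph, and the nodes add up the number of flags. This takes $O(\log(Km))$ bits per link. A reset discards the data of one function only.

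### 4.3 Auditing

Round $T$ up to a power of two, $T=2^h$. Group the steps into *rounds* of $h+2$ steps. The first step of each round belongs to a main tracker. The others are reserved for auditors, one for each length $\ell\in\{1,2,4,\dots,T\}$. A *block* of length $\ell$ is a set of rounds $\{i\ell+1,\dots,(i+1)\ell\}$. The thresholds $\Gamma=\tilde O(Km)$ and $\kappa_1=\tilde O(1)$ are fixed in the Appendix and do not depend on $S$.

**Algorithm 2** STAKEOUT

```
1: g := 1; main := TRACKER(Kg/√T)                  ▷ first stage
2: for each ℓ, auditor ℓ := TRACKER(K/√ℓ)
3: select each block independently, with probability √(ℓ/T)
      for a block of length ℓ
4: for each round s do
5:    main takes a turn, using a plan of value V_s
6:    for each ℓ do
7:       if the current block of length ℓ is selected
               and has not failed then
8:          auditor ℓ takes a turn, using a plan of value V_s^ℓ
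9:          the block fails if, within it, auditor ℓ has had more
               than 2m resets or Σ|V_s^ℓ − V_s| exceeds 2Γ√ℓ
10:      else repeat the joint action of line 5
11:   if g < √T and (main has had more than mg² resets, or more
            than κ₁g completed blocks inside this stage failed) then
12:      g := 2g; main := TRACKER(Kg/√T)           ▷ next stage
```

An auditor keeps its records and its current phase between blocks, so starting an audit triggers no planning. Every node can evaluate lines 9 and 11 from what it already knows.

THEOREM 1 (MAIN RESULT 1). *On every acyclic factor graph,* STAKEOUT *has regret $\tilde O(KR^*)$, and each link carries $\tilde O(K^3(1+S))$ bits in expectation.*

### 4.4 Splitting the Team

Example 1 suggests that some interactions should be abandoned when changes are frequent. We therefore let connected *coalitions* run STAKEOUT separately, beginning with the whole graph.

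To *split* a coalition of $p$ functions, take a node whose removal leaves at most $p/2$ functions in each component. If this node is a function, drop it. If it is a variable, drop its adjacent functions. Each remaining component that contains a function starts afresh as a coalition. Isolated variables keep a fixed value. Let $Z$ be the number of resets that a coalition has had, over all its trackers.

THEOREM 2 (MAIN RESULT 2). *Suppose the factor graph has maximum degree $\delta$.*

*(a) If coalitions split when $Z\ge B$, for an integer $B\ge1$, then the regret is $\tilde O(KR^*+\delta ST/B+\delta)$ and each link carries $\tilde O(K^3B)$ bits.*

*(b) If coalitions split when $p(p+Z)\ge T$, then the regret is $\tilde O((K+\delta)R^*)$ and the expected number of bits, averaged over links, is $\tilde O(\delta K^3B^*)$.*

Rule (b) needs no knowledge of $S$. The next result shows that such knowledge would not help.

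THEOREM 3 (MAIN RESULT 3). *For every $\delta$ there are $c,C>0$ such that the following holds on every connected acyclic factor graph of maximum degree $\delta$, for every $S\le m(T-1)$. Worst cases are taken over environments with at most $S$ changes.*

*(a) Every algorithm has worst-case regret at least $cR^*$.*

*(b) Suppose an algorithm's worst-case expected number of bits, averaged over links, is $B$, and let $B'=C(1+B)\log T$. If $B'\le S$, its worst-case regret is at least $c\min\{mT,\,ST/B'\}$.*

## 5. ANALYTICAL EVALUATION

We compare guarantees and report no experiments. In this section $K$ and $\delta$ are constants, and logarithmic factors are suppressed in the table and the displayed formula.

| Algorithm | Regret | Messages per link |
|---|---|---|
| HEIST [19] | analysed for $S=0$ only | at every step |
| Combinatorial UCB [16], run with max-sum | $m\sqrt T$, for $S=0$ only | at every step |
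| The same inside MASTER [22] | $m\sqrt{(1+S)T}$ | at every step |
| STAKEOUT with rule (b) | $\sqrt{m(m+S)T}$ | $B^*$ bits in total |

The MASTER entry is for changes at distinct times. STAKEOUT improves on it by a factor of order $\sqrt m$ once $S\ge m$. Its regret per function depends only on the average number of changes per function.

**The trade off.** Theorems 1, 2(a) and 3 show that the minimax regret with $B$ bits per link is
$$\begin{cases}R^*+\min\{mT,\;ST/B\}&\text{if }1\ll B\ll S,\\ R^*&\text{if }B\gg 1+S,\end{cases}$$
where $\ll$ denotes a polylogarithmic margin.

**The least communication compatible with optimality.** Suppose an algorithm guarantees regret $\alpha R^*<cmT$ for some $\alpha\ge1$. Theorem 3(b) forces $B'\ge\min\{S,\,cST/(\alpha R^*)\}$. Hence $1+B=\Omega(B^*/(\alpha\log T))$, which matches Theorem 2(b).

When $m(m+S)\le T$, we have $B^*=1+S$, so essentially every change must be announced to everyone. Otherwise $B^*$ is of order $1+S\sqrt T/m$ for $S\le m$, and of order $\sqrt{ST/m}$ for $S\ge m$.

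## 6. CONCLUSIONS AND FUTURE WORK

We have answered the question of Stranders et al. for the acyclic graphs that they studied. A team can track a changing environment while communicating only in proportion to the amount of change. For bounded degree and table size, both its regret and its traffic can be made optimal up to logarithmic factors.

Some questions remain. We do not claim optimal dependence on $K$: for $S=0$, centralised algorithms have a factor $\sqrt K$ in the regret where we have $K$. Our logarithmic factors are large. The trade off for unbounded degree is open. Finally, Theorem 3(b) counts all information that reaches a variable as communication, so it does not cover models in which agents can signal through actions free of charge.

## Appendix – Proofs

### A. The planner

PROOF OF LEMMA 1. If $\gamma\ge1$, the uniform distribution satisfies (1) and (2), and max-sum computes $V$. Assume $\gamma<1$.

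*Step 1: a shallow hierarchy.* Give each node a *bag* of variables: itself for a variable, and its scope for a function. Replace each node of degree above three by a path of copies, one per incident link. The copies have the same bag and are simulated by the original node. Attach each function to one of its copies. The resulting tree has at most $2Km$ nodes and maximum degree at most three. Each bag has at most $K$ assignments, and the bags containing any given variable form a subtree.

A *cluster* is a connected set of nodes with at most two outgoing edges. The root cluster is the whole tree. Each cluster has a *pivot*, chosen as follows:

- If the cluster has at most one outgoing edge, the pivot is a centroid.
- Otherwise, take the path joining the inner endpoints of the two outgoing edges. The pivot is the node of this path nearest to a centroid.

The *children* of a cluster are the at most three components left by deleting its pivot. Each child has an edge to the pivot and at most one old outgoing edge, so it is a cluster. A child with more than half of the nodes must contain the centroid, and then it has no old outgoing edge. Sizes therefore halve within two generations, and there are $H=O(\log(Km))$ generations.

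The *boundary* of a cluster consists of the bags at the far ends of its outgoing edges. These are pivots of its ancestors. Assign the pivots' bags from the top down, each consistently with the assignment $\sigma$ to its cluster's boundary. Adjacent bags then agree, so this defines a joint action. Every joint action arises in this way.

*Step 2: budgets.* Let $\mathrm{opt}(C,\sigma)$ be the largest $v$-value of the functions in cluster $C$, given $\sigma$. For a consistent assignment $\alpha$ to the pivot, define
$$\mathrm{loss}(C,\sigma,\alpha)=\mathrm{opt}(C,\sigma)-v(\alpha)-\sum_{C'}\mathrm{opt}(C',\sigma').$$
The sum is over the children, with their induced boundary assignments. The term $v(\alpha)$ is the value of the arm selected at the pivot, or zero if no function is attached there. Losses are non-negative multiples of $1/T$, and some $\alpha$ has loss zero. By telescoping, the losses along a joint action $X$ sum to $\Delta(X)$.

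Let $\mathcal G$ consist of $0$ and the numbers $(1+1/H)^i/T\le4m$ for integers $i\ge0$. Then $|\mathcal G|=\tilde O(1)$. A *state* is a triple $z=(C,\sigma,\beta)$ with budget $\beta\in\mathcal G$. A *move* chooses $\alpha$ and a budget $\beta'\in\mathcal G$ for each child, subject to
$$\mathrm{loss}(C,\sigma,\alpha)+\sum\beta'\le(1+1/H)\beta.$$
Every state has at least one and at most $A=K|\mathcal G|^3$ moves. A *play* from $z$ consists of a move at $z$ and a play from each resulting child state.

By induction on height, every play from the root with budget $\beta$ has $\Delta\le(1+1/H)^H\beta\le3\beta$. Conversely, every $X$ with $\Delta(X)\le\beta$ is produced by such a play: give each non-root cluster the total loss of $X$ inside it, rounded up to $\mathcal G$.

*Step 3: covering the plays.* Fix a root budget. A *policy* gives a distribution over moves at every state. Set
$$\xi=\gamma/K,\qquad D=\lceil\log_2(1/\xi)\rceil,\qquad N=\lceil16H^2\ln A\rceil.$$
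We construct $DN$ policies, in $D$ batches of $N$.

Let $p_n(a)$ be the probability that policy $n$ selects arm $a$, and let $c_n(a)=\xi+\sum_{i\le n}p_i(a)$. Let the weight $w_n(a)$ be the largest integer power of two not exceeding $1/c_n(a)$. Weights are non-increasing in $n$. Let $M_n$ be the largest $w_n$-weight of a play from the root. Then $M_0\le m/\xi$.

Consider the batch following iteration $n_0$. Define:

- $W(z)$, the largest $w_{n_0}$-weight of a play from $z$;
- $P_n(z)$, the expected $w_n$-weight of a play from $z$ under policy $n$;
- $Q_n(z,\omega)$, the same expectation when the first move is $\omega$.

Then $0\le Q_n(z,\omega)\le W(z)$. At each state, a fresh copy of Hedge chooses the distributions for this batch, with gains $Q_n(z,\cdot)$. These gains depend on policy $n$, which Fact 1 permits. Round each distribution to one whose entries are multiples of $1/(AN)$. This loses at most $W(z)$ over the batch. Each copy therefore has regret at most
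$$W(z)\big(\sqrt{N\ln A}+1\big)\le \frac{N\,W(z)}{2H}.$$

Take a play attaining $M_{n_0+N}$, with joint action $X$ and move $\omega_z$ at each of its states $z$. Telescoping gives
$$w_n(X)-P_n(\mathrm{root})=\sum_z\big(Q_n(z,\omega_z)-P_n(z)\big).$$
The states of this play in any one generation satisfy $\sum W(z)\le M_{n_0}$, because the play could be continued optimally from all of them. Sum over the batch and use $w_n(X)\ge M_{n_0+N}$ to obtain
$$NM_{n_0+N}\le\sum_nP_n(\mathrm{root})+\frac N2M_{n_0}.$$
Moreover,
$$P_n(\mathrm{root})\le\sum_a\frac{p_n(a)}{c_n(a)}\le\sum_a\ln\frac{c_n(a)}{c_{n-1}(a)}.$$
Hence $\sum_nP_n(\mathrm{root})\le KmL_0$, where $L_0=\ln(1+DN/\xi)$. Each batch thus gives $M_{n_0+N}\le M_{n_0}/2+KmL_0$, and so $M_{DN}\le m+2KmL_0$.

Let $\bar p$ give the arm probabilities of the uniform mixture of all $DN$ policies. Since $c_{DN}\le DN(\xi+\bar p)$, every play satisfies
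$$\sum_{a\in X}\frac1{\xi+\bar p(a)}\le2DN\,M_{DN}\le\kappa_0Km,\qquad\kappa_0=\tilde O(1).\tag{3}$$

*Step 4: mixing budgets.* For each level $u=0,\dots,\lceil\log_2(1/\gamma)\rceil$, run Step 3 with root budget $2^um\gamma$, rounded up to $\mathcal G$. The resulting mixture only produces actions with $\Delta\le6\cdot2^um\gamma$.

Let $\pi$ use level $u$ with probability $2^{-u}/4$, and a uniform joint action with probability $\gamma/4$. Give the remaining probability to level 0. Each level contributes $O(m\gamma)$ to $\mathbb E_\pi\Delta$, as does the uniform action. This proves (1).

For every $u$, we have $q_a\ge2^{-u}(\xi+\bar p^{\,u}(a))/4$. Given $X$, take the least $u$ with $\Delta(X)\le2^um\gamma$. Then $2^u\le1+2\Delta(X)/(m\gamma)$, and (3) proves (2).

*Step 5: messages.* The quantities $\mathrm{opt}$, $W$ and $P_n$ are computed from the bottom up. Each pivot sends one number per state to its parent's pivot, within the parent cluster. The root floods $V$.

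Each pivot also floods its part of every policy through its own cluster. A node thus holds the tables of all clusters that contain it. From these it can compute $p_n$ on its own arms. It can also simulate the moves that determine its bag, using shared random numbers indexed by step and cluster.

A table has at most $K^2|\mathcal G|A=\tilde O(K^3)$ entries. A link lies in at most $H$ clusters, and there are $\tilde O(1)$ iterations and levels. Every number sent has $\tilde O(1)$ bits, because the weights are powers of two and the probability of reaching a state is a multiple of $(AN)^{-H}$. □

### B. The tracker

Call a run of a tracker *accurate* if $|\hat\mu_a(J)-\mu_a|\le\rho_a(J)$ whenever arm $a$ has the same mean $\mu_a$ at all turns of the interval $J$. For an interval $I$ of turns, let $S_I$ count the changes between its first and last turn, and let $Z_I$ count its resets.

LEMMA 2. *In an accurate run of at most $T$ turns, the number of resets is at most the number of changes during the run. Every interval $I$ satisfies $Z_I\le m+S_I$ and*
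$$\sum_{s\in I}|V_s-F_s|\le\tilde O\Big(m\gamma|I|+\frac{K^2(m+S_I)}\gamma\Big),\tag{4}$$
$$\sum_{s\in I}\big(V_s-\mathbb E_{\pi_s}\mu_s(X)\big)\le\tilde O\Big(m\gamma|I|+\frac{K^2(m+Z_I)}\gamma+\sqrt{Km(m+S_I)|I|}\Big).\tag{5}$$

PROOF. An inconsistent record spans a change of its function, and the records of a function are disjoint. Of a function's resets in $I$, only the first can concern a record begun before $I$. This proves both claims about resets.

Let $r_{s,a}$ be the value of $\rho_a$ on the record from which $v_{s,a}$ was computed. Put $\eta=\gamma/(\kappa K)$, so that (2) reads
$$\eta\sum_{a\in X}1/q_a\le m\gamma+\Delta(X).\tag{6}$$
We will repeatedly use $\min\{y,1\}\le2\ln(1+y)$ for $y\ge0$.

*Step 1: error due to changes.* For each function, cut $I$ into stretches at that function's changes and resets. Let $J$ consist of the turns before $s$ in its stretch, and set $\epsilon_{s,a}=2\rho_a(J)$.

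The current record is consistent. It contains both $J$ and the turns used for $v_{s,a}$. Together with accuracy, this gives
$$|v_{s,a}-\mu_{s,a}|\le r_{s,a}+\epsilon_{s,a}.\tag{7}$$
If either interval is empty, (7) is trivial because $\rho_a(\emptyset)\ge1$.

Within one stretch, $\sum_sq_{s,a}\epsilon_{s,a}^2\le8\lambda\ln(1+T)$ by telescoping. There are at most $m+S_I+Z_I$ stretches, so
$$\sum_{s\in I}\sum_aq_{s,a}\epsilon_{s,a}^2=\tilde O\big(K(m+S_I)\big).\tag{8}$$

*Step 2: error due to infrequent planning.* An *epoch* is a maximal sequence of phases with indices $k=0,1,2,\dots$. Within an epoch, index quantities by phase, and let $\nu_{k,a}$ be the value of $\nu_a$ on the record at the start of phase $k$. Define
$$\psi_k=\frac{16\lambda}\eta\sum_a\min\Big\{\frac{q_{k,a}}{1+\nu_{k,a}},\,2^{-k}\Big\},\qquad e_k=\frac{e_{k-1}}4+m\gamma+\psi_k,\qquad e_{-1}=0.$$
We claim that
$$r_k(X)\le\Delta_k(X)/4+e_k\quad\text{for all }X.\tag{9}$$

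Let $u_a=\min\{q_{k,a},\,2^{-k}(1+\nu_{k,a})\}$. The inequality of arithmetic and geometric means gives $r_{k,a}\le\eta/(64u_a)+16u_ar_{k,a}^2/\eta$. Hence
$$r_k(X)\le\frac\eta{64}\sum_{a\in X}\frac1{u_a}+\psi_k.$$
For $k=0$ we have $u=q_0$, and (6) gives (9).

For $k\ge1$, the previous phase was complete, so $\nu_{k,a}\ge2^{k-1}q_{k-1,a}$. Thus $1/u_a\le1/q_{k,a}+2/q_{k-1,a}$, and (6) gives
$$r_k(X)\le\frac{3m\gamma+\Delta_k(X)+2\Delta_{k-1}(X)}{64}+\psi_k.\tag{10}$$
Consistency implies $|v_k-v_{k-1}|\le r_k+r_{k-1}\le2r_{k-1}$ on every arm. Let $X'$ maximise $v_{k-1}$. By the induction hypothesis,
$$\Delta_{k-1}(X)\le\Delta_k(X)+2r_{k-1}(X)+2r_{k-1}(X')\le\Delta_k(X)+\tfrac12\Delta_{k-1}(X)+4e_{k-1}.$$
So $\Delta_{k-1}(X)\le2\Delta_k(X)+8e_{k-1}$. Substituting this into (10) proves (9).

*Step 3: summing.* Write $e_s$ for the value of $e_k$ in force at turn $s$, and let $\tau_k\le2^k$ be the number of turns of phase $k$ in $I$. Unrolling the recursion gives $e_k\le2m\gamma+\sum_{i\le k}4^{i-k}\psi_i$.

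In an epoch that begins inside $I$, we have $\tau_k\le2^{k-i}\tau_i$ for $i\le k$. Therefore
$$\sum_k\tau_k(e_k-2m\gamma)\le2\sum_i\tau_i\psi_i\le\frac{64\lambda}\eta\sum_i\sum_a\ln\frac{1+\nu_{i,a}+\tau_iq_{i,a}}{1+\nu_{i,a}}.$$
These logarithms telescope along each record, across epochs, to at most $\ln(1+T)$ per arm. At most $m+Z_I$ records meet $I$.

At most one epoch meeting $I$ begins before it. For that epoch, use $\psi_i\le16\lambda Km2^{-i}/\eta$. This gives $\tau_k(e_k-2m\gamma)\le32\lambda Km/\eta$ for each of its $O(\log T)$ phases. In total,
$$\sum_{s\in I}e_s\le2m\gamma|I|+\tilde O\big(K^2(m+Z_I)/\gamma\big).\tag{11}$$

*Step 4: conclusion.* We have $\epsilon_{s,a}\le\eta/(4q_{s,a})+q_{s,a}\epsilon_{s,a}^2/\eta$. Combining this with (6), (7) and (9) gives
$$|v_s(X)-\mu_s(X)|\le\tfrac12\Delta_s(X)+\theta_s,\qquad\theta_s=e_s+m\gamma+\frac1\eta\sum_aq_{s,a}\epsilon_{s,a}^2.$$
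Applying this to maximisers of $v_s$ and of $\mu_s$ shows that $|V_s-F_s|\le\theta_s$. Now (8) and (11) give (4).

Next, use (1), (7), (9) and $\sum_aq_{s,a}=m$:
$$V_s-\mathbb E_{\pi_s}\mu_s(X)\le\tfrac54\kappa m\gamma+e_s+\Big(m\sum_aq_{s,a}\epsilon_{s,a}^2\Big)^{1/2}.$$
Summing with the Cauchy–Schwarz inequality, (8) and (11) gives (5). □

### C. The main results

PROOF OF THEOREM 1. Freeze the means after the horizon and analyse $T$ whole rounds. This can only increase regret and traffic. There are at most $h+1$ stages. For the analysis, continue each stage's main tracker hypothetically to round $T$, on the first step of every round, with its own random numbers.

*Step 1: accuracy.* Fix a tracker, an arm $a$, and an interval of steps, and let $J$ be the tracker's turns in that interval. Whether a step is a turn is determined before it is played. The differences $\mathbf 1\{a\in X_s\}Y_{s,a}-q_{s,a}\mu_{s,a}$ are therefore martingale differences, with total conditional variance at most $\nu=\nu_a(J)$.

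Apply Fact 2 with $L=\lambda/36$ to every integer $u\le T$, and take $u=\lceil\nu\rceil$. If the mean is constant on $J$ and $\nu\ge L$, the estimation error is at most $3\sqrt{L/\nu}+1/T\le\rho_a(J)$. If $\nu<L$, then $\rho_a(J)\ge1$. A union bound shows that all runs are accurate, except with probability $(KmT)^{-10}$.

*Step 2: what an audit detects.* Let $F_s$ denote the optimum at the first step of round $s$. Put $d_s=|V_s-F_s|$ and $d(b)=\sum_{s\in b}d_s$. Let $S_b$ count the changes between the first and last step of block $b$, and call $b$ *calm* if $S_b\le m$.

At most $\min\{S/m,T/\ell\}\le\sqrt{ST/(m\ell)}$ blocks of length $\ell$ are not calm. With $g^*=\sqrt{1+S/m}$, this gives
$$\sum_{b\text{ not calm}}\sqrt{|b|}\le(h+1)g^*\sqrt T.\tag{12}$$

In a selected calm block of length $\ell$, the auditor has at most $2m$ resets. The optima at its turns differ from the corresponding $F_s$ by at most $S_b\le m$ in total. By (4), we can therefore fix $\Gamma=\tilde O(Km)$, with $\Gamma\ge Km$, such that $\sum|V_s^\ell-F_s|\le\Gamma\sqrt\ell$ over the auditor's turns in any such block. Define
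$$\mathcal H=\{b\text{ calm}:d(b)>3\Gamma\sqrt{|b|}\},\qquad\mathcal L=\{b:b\text{ is not calm, or }d(b)>\Gamma\sqrt{|b|}\}.$$
By the triangle inequality, every selected block in $\mathcal H$ fails, and every failed block lies in $\mathcal L$.

Condition on the history at the start of a stage. Consider the blocks that begin then or later, and define $\mathcal H$ and $\mathcal L$ using this stage's continued main tracker. That tracker is independent of the selection of these blocks. A sum of independent indicators with mean $P$ lies in $[P/2-\lambda,\,2P+\lambda]$, except with probability $2e^{-\lambda}$. Apply this to the number of selected blocks in $\mathcal L$ and, for every $s$, to the number of selected blocks in $\mathcal H$ that end by round $s$.

Call the outcome *good* if these bounds hold in all stages and all runs are accurate. Other outcomes have probability at most $2(KmT)^{-10}$, and contribute $O(1)$ to the regret. Assume a good outcome.

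*Step 3: $g$ stays below $2g^*$.* Suppose $g\ge g^*$. The main tracker has at most $S\le mg^2$ resets. By (4), $\sum_sd_s=\tilde O(Kmg\sqrt T)$. Together with (12), this gives
$$\sum_{b\in\mathcal L}\sqrt{|b|/T}\le(h+1)\Big(g^*+\frac{\sum_sd_s}{\Gamma\sqrt T}\Big)=\tilde O(g).$$
So at most $\kappa_1g$ blocks inside the stage fail, for a suitable $\kappa_1=\tilde O(1)$, which we now fix. Such a stage never ends early. Hence $g<2g^*$ throughout.

*Step 4: the main tracker.* Let $I$ be the rounds of any stage. At most $\kappa_1g+h+1$ blocks inside $I$ fail. By Step 2,
$$\sum_{b\in\mathcal H,\;b\subseteq I}\sqrt{|b|}=\tilde O(g\sqrt T).\tag{13}$$

Partition $I$ into at most $2(h+1)$ blocks. Repeatedly halve any block of length at least two that is not calm or lies in $\mathcal H$. Every final block satisfies $d(b)\le3\Gamma\sqrt{|b|}$; for single rounds this holds because $d_s\le m$. Every final block is either an initial block or one half of a block counted in (12) or (13). Thus
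$$\sum_{s\in I}d_s=\tilde O(\Gamma g^*\sqrt T)=\tilde O(KR^*),$$
since $R^*=mg^*\sqrt T$.

The stage has at most $mg^2+m$ resets, so the right side of (5) is also $\tilde O(KR^*)$. Adding the two bounds and summing over stages shows that the main turns have regret $\tilde O(KR^*)$. The repetitions in line 10 multiply this by at most $h+2$ and add at most $2(h+1)S=\tilde O(R^*)$.

*Step 5: the auditors.* In a selected block $b$ of length $\ell$, line 9 ensures at most $3m$ resets and $\sum|V_s^\ell-V_s|\le2\Gamma\sqrt\ell+m$. At each of the auditor's turns, compare the optimum first with $F_s$, then with $V_s$, and then with $V_s^\ell$. Applying (5) bounds the auditor's regret in $b$ by
$$S_b+d(b)+\tilde O\big(\Gamma\sqrt\ell+\sqrt{KmS_b\ell}\big).$$
For each $\ell$, the terms $\Gamma\sqrt\ell$ have expected sum $(T/\ell)\sqrt{\ell/T}\,\Gamma\sqrt\ell=\Gamma\sqrt T$. By Step 4 and the Cauchy–Schwarz inequality, the other terms sum to $\tilde O(KR^*)$ even over all blocks of that length. This proves the regret bound.

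*Step 6: communication.* There are at most $2(h+1)$ trackers, and an epoch has at most $h+1$ phases. If flags are raised at $Z'$ steps, Lemma 1 shows that each link carries
$$\tilde O\big(K^3(1+Z')\big)\text{ bits}.\tag{14}$$
Here $Z'$ is at most the total number $Z$ of resets. On a good outcome, each auditor has at most $S$ resets, and so do the main trackers together. Thus
$$\mathbb EZ\le(h+2)S+1/(mT).\tag{15}$$
Combining (14) and (15) completes the proof. □

PROOF OF THEOREM 2. Fix the node at which each possible coalition would split. The possible coalitions then form $O(\log 2m)$ generations, and coalitions in the same generation are disjoint.

A coalition $C$, with $p$ functions and $S_C$ changes, runs STAKEOUT with $p$ in place of $m$ except inside logarithms. Conditional on its starting time, Theorem 1 bounds its regret by $\tilde O(K\sqrt{p(p+S_C)T})$. Stopping early cannot increase this. Equations (14) and (15) also apply, with $S_C$ in place of $S$. Within each generation, the Cauchy–Schwarz inequality gives
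$$\sum_C\sqrt{p(p+S_C)T}\le R^*.\tag{16}$$

At any step, the team's regret is at most the sum of the active coalitions' regrets plus the number of dropped functions. Each split therefore adds at most $\delta T$ to a total of $\tilde O(KR^*)$.

(a) There are at most $\sum_CZ_C/B$ splits, and (15) gives the regret bound. Each coalition has $Z'\le B$, and each link belongs to at most one coalition per generation. Now (14) gives the communication bound.

(b) A coalition that splits has $T\le\sqrt{p(p+Z_C)T}$. By Jensen's inequality, (15) and (16), the expected cost of all splits is $\tilde O(\delta R^*)$.

Coalitions with $p\ge\sqrt T$ split immediately and send nothing. Any other coalition has at most $\delta p$ links, and $Z'\le\min\{Z_C,2T/p\}$. Hence
$$pZ'\le\min\big\{mZ_C,\;\sqrt T Z_C,\;\sqrt{2TpZ_C}\big\}.$$
Sum (14) over links and coalitions, using each of these three bounds in turn. The expected total traffic is
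$$\tilde O\Big(\delta K^3\big(m+\min\{mS,\;S\sqrt T,\;\sqrt{mST}\}\big)\Big)=\tilde O(\delta K^3mB^*).$$
There are at least $m$ links, which gives the claim. □

PROOF OF THEOREM 3. Implicit constants may depend on $\delta$.

(a) Greedily match at least $m/\delta$ functions to distinct variables in their scopes. Divide time into $n=1+\lfloor S/m\rfloor\le T$ periods, each of length at least $T/(2n)$.

In each period, let every matched function be an independent draw from the prior of Fact 3. Its matched variable selects the arm: one value selects the first, and all other values select the second. All other functions pay zero. There are at most $S$ changes.

For any one function and period, a two-armed bandit policy can simulate the rest of the system. Fact 3 thus gives total expected regret $\Omega(mn\sqrt{T/n})=\Omega(R^*)$.

(b) If $B'>T$, then $ST/B'\le S\le R^*$, and (a) suffices. Otherwise let $n=\lfloor B'\rfloor\le\min\{S,T\}$. Let $N$ be the number of nodes in the factor graph, and put $p=\max\{2,\lceil Nn/S\rceil\}\le N$.

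Partition the graph into connected parts, each with between $p$ and $\delta p$ nodes. To do so, root it at a leaf, repeatedly remove a minimal rooted subtree with at least $p$ nodes, and merge any remainder with the last part removed. The number $G$ of parts satisfies
$$\frac{\min\{m,S/n\}}{2\delta}\le\frac N{\delta p}\le G\le\frac Np\le\frac Sn.$$

Name two values in every domain 0 and 1. Divide time into $n$ periods of length at least $\lfloor T/n\rfloor$. For each part $P$ and each period, draw an independent fair bit. Write $z_P\in\{0,1\}^n$ for the bits of $P$.

One function of $P$ pays 1 if all its neighbours in $P$ equal the current bit. Every other function of $P$ pays 1 if its neighbours in $P$ are all 0 or all 1. In all other cases the reward is zero. There are at most $Gn\le S$ changes. By connectivity, a part incurs regret at least 1 whenever any of its variables differs from the current bit.

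Each part contains at least $p/(\delta+1)$ variables. Choose the one that receives the fewest bits in expectation, and call that number $b_P$. Then $\sum_Pb_P\,p/(\delta+1)\le BN$. Since $G\ge N/(\delta p)$, at least half of the parts have $b_P\le2\delta(\delta+1)B$.

Consider such a part. The chosen variable's labelled transcript has a prefix-free encoding of expected length $O(1+b_P\log T)$. For $C$ large enough, its entropy is therefore at most $n/2$ bits. The shared string is independent of $z_P$. So, given the transcript and the shared string, $z_P$ still has entropy at least $n/2$.

Fix an offset $i\le\lfloor T/n\rfloor$. Regard the variable's value at the $i$th step of each period as a guess of that period's bit, reading any other value as 0. Let $\varepsilon$ be the average error probability of these $n$ guesses. By Fano's inequality and concavity, the binary entropy of $\varepsilon$ is at least $1/2$. Hence $\varepsilon\ge1/10$.

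Summing over offsets, this part has expected regret at least $T/20$. The total expected regret is at least $GT/40=\Omega(\min\{mT,ST/B'\})$, and some environment in the support attains at least this much. □
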